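\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\newcommand{\ex}{\operatorname{ex}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp threshold for algorithms on random\\ constraint satisfaction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $m = \Theta(N)$ random constraints on $N$ variables, and an algorithm that finds a solution with probability $\delta$. Can nearly all instances with slightly fewer constraints be solved as well? We prove that they can in every sparse model that satisfies two mixing conditions on trees. For fixed $\epsilon,\delta,\eta>0$, polynomially many black-box calls to the algorithm solve a random instance with $(1-\epsilon)m$ constraints, except with probability $\eta$ or when the instance contains an unsatisfiable short cycle. The degree of the polynomial depends on $\epsilon,\delta,\eta$. The class includes graph coloring with at least three colors, homomorphism to any connected non-bipartite graph, and, for $k \geq 3$, coloring of $k$-uniform hypergraphs, $k$-SAT and not-all-equal $k$-SAT. We prove the same result for the one-sided and symmetric Ising perceptrons under Bernoulli disorder. In all these models, the supremum of the success probabilities of polynomial-time algorithms drops from its largest possible value to zero at a single density.
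\end{abstract}

\section{Introduction}
Consider $N$ variables with values in $[q] = \{1,\dots,q\}$. Fix $k \geq 2$ and a \emph{template}, that is, a finite family of relations $\rho \subset [q]^k$ with positive rational probabilities. A random constraint consists of a random relation and $k$ independent uniform variables, one in each of its $k$ \emph{positions}. Let $X_m$ be a list of $m$ independent random constraints. A \emph{solver} is any randomized map from such lists to $[q]^N$. It \emph{succeeds} if its output satisfies all the constraints.

In the classical models, the success probability of exhaustive search falls from nearly one to nearly zero as $m$ grows by a factor $1+o(1)$. We ask whether efficient computation has a sharp threshold too. Could there be a whole range of densities in which a third of the instances are easy, while the rest are satisfiable but hard? Our main result excludes this for a general class of templates.

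The words tree, cycle and connected will refer to the bipartite incidence multigraph, which has one edge for each position. Lengths and distances count constraints. A nonempty set $Q \subset [q]$ is \emph{self-supporting} if for every $a \in Q$, every relation $\rho$ and every $i \in [k]$, some tuple in $\rho \cap Q^k$ has $i$-th entry $a$.

\begin{defn}
A template is \emph{mixing} if the following hold for some integer $R \geq 1$.
\begin{itemize}
\item[(M1)] In every tree instance, any values of two variables at distance at least $R$ extend to a solution.
\item[(M2)] For every self-supporting $Q$ and every rooted tree instance of depth at most $R$, the variables at depth $R$ can be given values in $Q$ so that every value of the root extends to a solution.
\end{itemize}
Put $L := 10R$. A cycle of length at most $L$ is \emph{short}. An \emph{obstruction} is a short cycle whose constraints have no common solution.
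\end{defn}

\begin{thm}
\label{thm:main}
Fix a mixing template, $0<\alpha_1<\alpha_2$ and $\epsilon,\delta,\eta \in (0,1)$. There is a randomized polynomial-time oracle algorithm with the following property for large $N$. Let $\alpha_1 N \leq m \leq \alpha_2 N$ and $m' \leq (1-\epsilon)m$. If the algorithm is given $m$ and any solver that succeeds on $X_m$ with probability at least $\delta$, then
\[
\P\big(X_{m'} \text{ has no obstruction, and the algorithm does not solve it}\big) \leq \eta\,.
\]
\end{thm}

The argument also applies to the dense model that suggested it. Let $U \subset \R$ be such that $U$ and its complement both contain an interval of positive length. In the \emph{Ising perceptron}, a random constraint is a uniform $x \in \{-1,1\}^N$, and it is satisfied by the points of
\[
H(x) := \{\sigma \in \{-1,1\}^N : x \cdot \sigma/\sqrt N \in U\}\,.
\]
We assume that membership in $H(x)$ can be tested in polynomial time. The choice $U = [\kappa,\infty)$ is the model of Xu \cite{Xu} with a fixed number of half cubes, and $U = [-\kappa,\kappa]$ is the symmetric perceptron.

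\begin{thm}
\label{thm:perc}
Theorem \ref{thm:main} holds for the Ising perceptron with any such $U$, with no exception for obstructions.
\end{thm}

Let $\pi(\alpha)$ be the limiting probability that $X_{\lfloor \alpha N \rfloor}$ has no obstruction. It exists and is positive because the counts of short cycles are asymptotically Poisson. For the perceptron put $\pi(\alpha) = 1$. Let $\theta(\alpha)$ be the supremum, over randomized polynomial-time algorithms, of the $\liminf$ of the success probability on $X_{\lfloor \alpha N \rfloor}$. Clearly $\theta \leq \pi$.

\begin{cor}
For each model in Theorems \ref{thm:main} and \ref{thm:perc} there is $\alpha_{\rm alg} \in [0,\infty]$ such that $\theta(\alpha) = \pi(\alpha)$ for $\alpha<\alpha_{\rm alg}$ and $\theta(\alpha) = 0$ for $\alpha>\alpha_{\rm alg}$.
\end{cor}
\begin{proof}
If $\alpha<\alpha'$ and $\theta(\alpha')>0$, the theorems give $\theta(\alpha) \geq \pi(\alpha) - \eta$ for every $\eta>0$. (The algorithm need not know $\lfloor \alpha' N \rfloor$, since it can try every $m \leq \alpha_2 N$.)
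\end{proof}

The solver is arbitrary, so the theorems apply equally to circuits and to quantum algorithms. On the other hand, the exponent of the running time depends on $\epsilon,\delta,\eta$. We do not obtain a single polynomial-time algorithm whose error tends to zero, and we do not locate $\alpha_{\rm alg}$.

\subsection{Random constraint satisfaction problems}
The following templates are mixing.
\begin{itemize}
\item \emph{Homomorphism to a connected non-bipartite graph $\Gamma$}, including $q$-coloring for $q \geq 3$. Take $R = 2|V(\Gamma)|$, so that any two vertices are joined by walks of all lengths at least $R$. This gives (M1). For (M2), give all variables at depth $R$ the same value and color the levels along a walk.
\item \emph{$k$-SAT, not-all-equal $k$-SAT and $q$-coloring of $k$-uniform hypergraphs}, for $k \geq 3$ and $q \geq 2$. Take $R=1$. Any values in two positions can be completed to satisfy a constraint, which gives (M1). A self-supporting set has at least two values, and with these any $k-1$ positions can satisfy a constraint regardless of the last one. This gives (M2).
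\end{itemize}
The templates of $2$-SAT and XOR-SAT are not mixing.

One often forbids repeated variables in a constraint, and repeated constraints. This conditions on an event of probability bounded below, so Theorem \ref{thm:main} carries over with different constants. In the examples above obstructions then have vanishing probability, unless $\Gamma$ is triangle-free. So, for instance, an algorithm that $3$-colors one percent of the graphs of average degree $d$ can be turned into one that $3$-colors $99$ percent of the graphs of average degree $d-\epsilon$.

Sharpness of the satisfiability threshold was proved by Friedgut \cite{F} for $k$-SAT, by Achlioptas and Friedgut \cite{AF} for coloring, and by Hatami and Molloy \cite{HM} for connected $\Gamma$ containing a triangle. The paper \cite{HM} also discusses the heuristic that only unsatisfiable cycles make a threshold coarse, which is false for general templates. With exhaustive search as the solver, Theorem \ref{thm:main} confirms it for all mixing templates. Much narrower windows and the existence of a limiting threshold were recently obtained for $k$-SAT \cite{C,O} and for its not-all-equal variants \cite{Z}. For the perceptron, sharpness is due to Xu \cite{Xu}, and to Nakajima and Sun \cite{NS} for general $U$.

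These results concern the existence of solutions. They are often applied to a heuristic that succeeds with constant probability, as in \cite{AM}, but they do not make the heuristic more reliable. That has been done for particular heuristics, for example by backtracking \cite{FS}. For low-degree polynomials, Huang and Sellke \cite{HS} strengthened several hardness results so as to exclude constant success probability. Hardness amplification for arbitrary algorithms is known for direct products \cite{GK}, for inverting local functions at a subexponential cost \cite{BR}, and for planted clique \cite{HiS}.

\subsection{Sharp threshold theorems}
Xu's proof has two steps. A form of Hatami's theorem \cite{H} shows that a coarse threshold is caused by small \emph{boosting sets} of constraints, whose addition destroys all solutions. Then a few random constraints are shown to imitate a boosting set. We keep this plan, but the success of a solver is not a monotone event, so we need a different first step. The following statement takes its place: \emph{removing} a bounded set restores a constant chance of success.

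Let $\Omega$ be a finite probability space and let $g:\Omega^m \to [0,1]$ be symmetric. For a list $S$ of length at most $m$, write $\phi(S) := \E\, g(S,Y)$, where $Y$ consists of $m-|S|$ independent samples from $\Omega$.

\begin{proposition}
\label{prop:del}
Suppose $\E g \geq \delta$, and let $X$ be a list of at most $(1-\epsilon)m$ independent samples. There is a sublist $W_0$, depending on $X$, such that
\[
\E\Big[\log\frac{1}{\phi(X \setminus W_0)} + \frac{|W_0|}{2}\Big] \leq \epsilon^{-2}\log\frac1\delta\,.
\]
\end{proposition}

The proof is in Section \ref{sec:del}. It follows the multiplicative changes of $\phi$, as in the computational concentration of measure of Etesami, Mahloujifar and Mahmoody \cite{EMM}. Their theorem would alter about $\sqrt m$ constraints, which is too many to repair.

For the perceptron we also use Sudakov minoration for Bernoulli sums.

\begin{thmx}[{\cite[Section 6.4]{T}}]
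\label{sudakov}
There is an absolute constant $c>0$ with the following property. If $y_1,\dots,y_M \in [-1,1]^n$ have pairwise Euclidean distances at least $a$, and $w$ is uniform in $\{-1,1\}^n$, then $\E\max_i w \cdot y_i \geq c\min(a\sqrt{\log M},a^2)$.
\end{thmx}

\section{Proof Outline}
This section sets up the proof of Theorem \ref{thm:main}. The longer proofs of its lemmas are given in Sections \ref{sec:holes} and \ref{sec:branch}. Constants may depend on the template and on $\alpha_1,\alpha_2,\epsilon,\delta,\eta$, and $N$ is large. We write $X := X_{m'}$.

The algorithm withholds a set $D$ of $O(\log N)$ constraints, adds fresh random constraints, calls the solver, and corrects the output on the variables of $D$. The difficulty is that the solver may always give the wrong values to some variables near $D$. When this happens we enlarge $D$ so that one such value no longer matters. Each enlargement certifies a new event of polynomially small probability, so a bounded number of them suffices.

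\subsection{Existence of a set to withhold}
For a set $K$ of constraints let $V(K)$ be its set of variables, and let
\[
\ex(K) := (k-1)|K| - |V(K)|\,.
\]
A connected set has excess $-1$ if it is a tree, $0$ if it is unicyclic, and at least $1$ otherwise. A \emph{pattern} on $n$ constraints is a partition of their $kn$ positions, and its \emph{rank} is $kn$ minus the number of blocks. It \emph{holds} if the positions in each block carry a common variable. This has probability $N^{-\mathrm{rank}}$. The partition of the positions of $K$ by their actual variables has rank $|K|+\ex(K)$.

\begin{lemma}
\label{count}
There is a constant $A_0$ such that for $n \geq 1$ and $j \leq n+1$, the expected number of patterns of rank $j$ that hold on $n$ constraints of $X_m$ is at most $A_0^nN^{n-j}$.
\end{lemma}
\begin{proof}
Such a pattern is generated by $j$ pairs of positions. So the expectation is at most $\binom mn\binom{k^2n^2}{j}N^{-j} \leq (em/n)^n(ek^2n)^{n+1}N^{-j}$.
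\end{proof}

\begin{lemma}
\label{regular}
There are constants $A,c_0>0$ such that, with probability $1-o(1)$, a random instance with at most $\alpha_2N$ constraints is \emph{regular}, meaning that:
\begin{itemize}
\item[(R1)] for every connected set $K$, at most $A(|K|+\log N)$ constraints meet $V(K)$;
\item[(R2)] every connected set $K$ with $|K| \leq c_0\log N$ has $\ex(K) \leq 0$.
\end{itemize}
\end{lemma}
\begin{proof}
A connected set of size $n$ satisfies a pattern of rank $n-1$. Given this set, the number $Z$ of other constraints meeting it is dominated by $\mathrm{Bin}(m,\min(1,k^2n/N))$, so $\E e^Z \leq e^{2\alpha_2k^2n}$. By Lemma \ref{count}, (R1) fails with probability at most $\sum_n NA_0^ne^{2\alpha_2k^2n-(A-1)(n+\log N)}$, which is $o(1)$ for large $A$. Similarly (R2) fails with probability at most $\sum_{n \leq c_0\log N}A_0^n/N$.
\end{proof}

A connected set of size at most $n$ can be grown from one of its constraints by deciding in turn whether to include each constraint that meets it. By (R1) this takes at most $A(n+\log N)$ decisions. Hence:
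\begin{equation}
\label{eq:list}
\parbox{0.8\textwidth}{in a regular instance, the sets with $O(\log N)$ constraints and $O(1)$ components number $N^{O(1)}$, and can be listed in polynomial time.}
\end{equation}

We always shuffle the constraints before calling the solver. Let $S$ be a list of constraints, completed by a list $Y$ of $m-|S|$ \emph{fresh} random constraints. For $E \subset [q]^N$ define
\[
\phi(S,E) := \P\big((S,Y)\text{ is regular, and the solver returns a solution of it that lies in }E\big)\,,
\]
and $\phi(S) := \phi(S,[q]^N)$. Thus $\phi(\varnothing) \geq \delta/2$. By Lemma \ref{count}, the expected number of constraints on short cycles is bounded. So Proposition \ref{prop:del} and Markov's inequality give a constant $s$ such that, with probability at least $1-\eta/2$, there are sets $W_0 \subset W \subset X$ with
\begin{equation}
\label{eq:W}
\phi(X \setminus W_0) \geq e^{-s}, \qquad |W| \leq s, \qquad W \text{ contains every short cycle.}
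\end{equation}
Withholding a neighborhood of $W$ as well costs only a polynomial factor.

\begin{lemma}
\label{cost}
For every $C_1$ there is $C_2$ such that the following holds with probability $1-o(1)$. If $W' \subset D \subset X$, $|W'| \leq s$, $|D| \leq C_1\log N$ and $D$ has at most $s$ components, then $\phi(X \setminus D) \geq N^{-C_2}\phi(X \setminus W')$.
\end{lemma}
\begin{proof}
Call a set \emph{compact} if it has at most $ks$ components. For $W'$ and $D$ as in the statement, $D' := D \setminus W'$ is compact. Fix the index sets $W'$ and $D'$, let $n := |D'|$, and condition on $S := X \setminus D$. By \eqref{eq:list}, a regular instance has at most $M = N^{O(1)}$ compact sets of size $n$. The $r \geq \epsilon m$ constraints that complete $S$ are exchangeable, also given success. Therefore
\[
\E\big[\mathbf 1_{\{D'\text{ compact}\}}\,\phi(X \setminus W') \,\big|\, S\big] \leq \phi(S)\,M\Big/\binom rn\,.
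\]
Apply Markov's inequality and sum over $W'$, $n$ and $D'$. Since $\binom mn/\binom rn \leq (2/\epsilon)^n$, the probability of an exception is at most $N^{O(1)-C_2}$.
\end{proof}

\subsection{Holes}
To \emph{cut} a position is to replace its variable by a new variable, called a \emph{stub}, that occurs nowhere else. Let $X_\Lambda$ be the instance in which a set $\Lambda$ of positions has been cut. We work with pairs $(K,\Lambda)$, where the \emph{core} $K \supset W$ is a set of constraints containing all the cut positions. Distances, degrees, $V(K)$ and excesses are taken in $X_\Lambda$.

A variable other than a stub is \emph{inner} if its distance from $V(K)$ is less than $L$. The \emph{hole} $D$ consists of $K$ and all constraints that contain an inner variable.

\begin{defn}
Let $\Delta$ be the constant chosen in Lemma \ref{size}. The pair $(K,\Lambda)$ is \emph{closed} if
\begin{itemize}
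\item[(C1)] $\ex(D) = \ex(K)$, so that $D$ consists of $K$ and trees, each attached at one variable;
\item[(C2)] every inner variable outside $V(K)$ has degree at most $\Delta$;
\item[(C3)] no cut position carries an inner variable in the original instance $X$.
\end{itemize}
\end{defn}

We \emph{close} a pair by repeating the following moves as long as one applies.
\begin{enumerate}
\item If (C1) fails, add at most $2L$ constraints to $K$ so as to increase $\ex(K)$.
\item If (C2) fails, add to $K$ a shortest path to an offending variable.
\item If (C3) fails, add to $K$ a shortest path to an offending variable, and \emph{restore} the position, that is, remove it from $\Lambda$.
\end{enumerate}
In a closed pair, each constraint of $D \setminus K$ that meets $V(K)$ forms a \emph{branch} together with its descendants. The branch is rooted at its variable in $V(K)$. Its variables at depth $L$ are called \emph{leaves}, and each leaf occupies a single position of $D$. By (C2), branches have finitely many possible shapes.

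To \emph{cut a leaf}, we add to $K$ the path from the root to that leaf, cut the leaf's position, and close the pair again. A \emph{run} starts by closing $(W,\varnothing)$ and then cuts leaves one after another.

\begin{lemma}
\label{size}
There are constants $\Delta$ and $C_1$ such that for every fixed $t$ and large $N$ the following holds. If $X$ is regular and $|W| \leq s$, then throughout any run with at most $t$ cuts:
\begin{itemize}
\item[(a)] $|D| \leq C_1\log N$, the hole has at most $s$ components, each component of $K$ has excess $-1$ or $0$, $\ex(K) \geq -s$, and at most $s$ positions are restored;
\item[(b)] $K$, $D$ and the set of inner variables only grow;
\item[(c)] every stub is at distance at least $L$ from the other stubs and from $V(W)$.
\end{itemize}
\end{lemma}

\subsection{Converting random constraints to a free branch}
Let $T$ be a branch shape with $b$ leaves. Let $\mathcal P_T \subset [q]^b$ be the set of leaf values under which every value of the root extends to a solution of $T$. For $u \in [N]^b$ put
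\[
F_T(u) := \{\sigma \in [q]^N : (\sigma(u_1),\dots,\sigma(u_b)) \in \mathcal P_T\}\,.
\]
We say that $\sigma$ \emph{frees} a branch with shape $T$ and leaves $u$ if $\sigma \in F_T(u)$.

\begin{lemma}
\label{repair}
Suppose that $X$ is regular and has no obstruction, and that $W$ is as in \eqref{eq:W}. Consider a closed pair in a run with boundedly many cuts. If $\sigma$ satisfies $X \setminus D$ and frees every branch, then $\sigma$ can be changed on the inner variables into a solution of $X$.
\end{lemma}

The next lemma is the counterpart of the second step of \cite{Xu}. The solver must satisfy the fresh constraints, and these imitate the demand that a branch be free.

\begin{lemma}
\label{branch}
There are constants $C,\gamma>0$ with the following property. Let $|S| \leq (1-\epsilon)m$ and $\phi(S,E) \geq e^{-\sqrt N}$. For every branch shape $T$ and a uniform $u \in [N]^b$,
\[
\P\big(\phi(S,E \cap F_T(u)) < e^{-y}\phi(S,E)\big) \leq Ce^{-\gamma y} \qquad \text{for } 0 \leq y \leq \gamma\log N\,.
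\]
\end{lemma}

\section{Proof of Theorem \ref{thm:main}}
The algorithm lists all sets $D \subset X$ with at most $C_1\log N$ constraints and at most $s$ components. For each $D$ it calls the solver $N^{C_*+1}$ times on $X \setminus D$, completed each time by fresh constraints. It tries all ways of changing each output on $V(D)$, and returns any solution of $X$ that it finds. By \eqref{eq:list}, this takes polynomial time when $X$ is regular. We impose the same time limit on other inputs.

Assume that $X$ is regular, and that \eqref{eq:W} and the conclusion of Lemma \ref{cost} hold. This has probability at least $1-\eta/2-o(1)$. By Lemma \ref{repair}, it suffices to show that, outside a further event of probability $o(1)$, some run with boundedly many cuts reaches a closed pair with
\begin{equation}
\label{eq:goal}
\phi\big(X \setminus D,\{\sigma \text{ frees every branch}\}\big) \geq N^{-C_*}\,.
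\end{equation}

\medskip\noindent\textbf{The run.}
Given a closed pair, let $S := X \setminus D$. Order the branches, and the leaves within each branch, by their indices in the list $X$. Let $E_i$ be the set of assignments that free the first $i$ branches, and put
\[
\xi_i := \log\frac{\phi(S,E_{i-1})}{\phi(S,E_i)}\,.
\]
If $\xi_i \leq \gamma\log N$ for all $i$, we stop. Otherwise take the first $i$ with $\xi_i>\gamma\log N$. By \eqref{eq:W} and Lemmas \ref{cost} and \ref{size}(a), $\phi(S,E_{i-1}) \geq e^{-O(\log^2N)}$, so Lemma \ref{branch} applies. Let $T$ be the shape of the $i$-th branch, let $u_1,\dots,u_b$ be its leaves, and let
\[
\mathcal B := \{u' \in [N]^b : \phi(S,E_{i-1} \cap F_T(u')) < N^{-\gamma}\phi(S,E_{i-1})\}\,.
\]
Since $b$ is bounded, $\mathcal B$ has density at most $CN^{-\gamma^2} \leq N^{-\beta b}$ for a constant $\beta>0$. Let $f_l$ be the density of $\mathcal B$ among the tuples that begin with $u_1,\dots,u_l$. Then $f_0 \leq N^{-\beta b}$ and $f_b = 1$. So for some $l$,
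\begin{equation}
\label{eq:rare}
f_l \geq N^\beta f_{l-1} > 0\,.
\end{equation}
We cut the first leaf $u_l$ with this property and continue, making at most $t$ cuts in all. The constant $t$ is chosen below. By Markov's inequality, given $S$ and the leaves that precede $u_l$, at most $N^{1-\beta}$ values of $u_l$ satisfy \eqref{eq:rare}.

\medskip\noindent\textbf{Diagrams.}
The \emph{diagram} of a closed pair records the index sets $D$ and $K$, the set $\Lambda$, the relations of $D$, and the partition of the positions of $D$ by their variables in $X_\Lambda$. It determines the branches and their leaf positions. The partition has rank between $|D|-s$ and $|D|$, and leaves and stubs are singleton blocks of it. A diagram \emph{holds} if $X$ has the recorded relations and the pattern holds. By Lemma \ref{count}, summing over all possible diagrams with $|D| \leq C_1\log N$,
\begin{equation}
\label{eq:diag}
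\sum_{\text{diagrams}}\P(\text{the diagram holds}) \leq N^{C_3}\,,
\end{equation}
where $C_3$ does not depend on $t$.

\medskip\noindent\textbf{The run makes fewer than $t$ cuts.}
We count witnesses, in the spirit of \cite{MT}. Suppose that the run passes through closed pairs $(K_j,\Lambda_j)$ with holes $D_j$, for $0 \leq j \leq t$, and cuts the position $e_j$ at stage $j<t$. Its \emph{history} is the sequence of these $t+1$ diagrams together with $e_0,\dots,e_{t-1}$.

Two positions of $D_j$ share a variable in $X_{\Lambda_j}$ if and only if they share one in $X_{\Lambda_t}$ and neither lies in $\Lambda_j$. Indeed, a shared variable is inner, so by Lemma \ref{size}(b) its positions are never cut afterwards. The converse is immediate. Hence the history is determined by the last diagram, the increasing sequences $(K_j)$ and $(D_j)$, the positions $e_j$, and the sets $\Lambda_j \subset \{e_0,\dots,e_{j-1}\}$. With $n := |D_t|$, each last diagram belongs to at most
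\[
(t+2)^{2n}(kn)^t2^{t^2} \leq N^{2C_1\log(t+2)+1}
\]
histories.

Fix a history. Let $\mathcal E_j$ be the event that \eqref{eq:rare} holds for the position $e_j$, with the index sets of the $j$-th diagram. It depends only on $X \setminus D_j$ and on the variables in the leaf positions of that diagram. Given everything except the variable in position $e_j$, it has probability at most $N^{-\beta}$.

Let $J$ be the set of $j$ for which $e_j$ is never restored, so that $|J| \geq t-s$. If $j \in J$ and $j'>j$, then $e_j$ lies in $K_{j'} \subset D_{j'}$ and is not a leaf position at stage $j'$. So $\mathcal E_{j'}$ does not depend on the variable in position $e_j$. Neither does the event that the last diagram holds, since $e_j$ is a singleton block there. We may therefore average over the variables in positions $e_j$, $j \in J$, in increasing order of $j$, and obtain
\[
\P\Big(\{\text{the last diagram holds}\} \cap \bigcap_{j \in J}\mathcal E_j\Big) \leq N^{-\beta(t-s)}\,\P(\text{the last diagram holds})\,.
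\]
By \eqref{eq:diag}, the probability that the run makes $t$ cuts is at most $N^{C_3+2C_1\log(t+2)+1-\beta(t-s)}$. We fix $t$ so large that this is $o(1)$.

\medskip\noindent\textbf{The total cost is $O(\log N)$.}
Fix a diagram and condition on the event that it holds. Its leaf variables are then independent, uniform, and independent of $S$. Put $\tilde\xi_i := \min(\xi_i,\gamma\log N)$ if $\phi(S,E_{i-1}) \geq e^{-\sqrt N}$, and $\tilde\xi_i := 0$ otherwise. By Lemma \ref{branch}, the expectation of $e^{\gamma\tilde\xi_i/2}$ given $S$ and the earlier branches is at most a constant. There are at most $C_1\log N$ branches, so
\[
\P\Big(\sum_i\tilde\xi_i > C_4\log N \,\Big|\, \text{the diagram holds}\Big) \leq N^{O(1)-\gamma C_4/2}\,.
\]
By \eqref{eq:diag}, for large $C_4$ and with probability $1-o(1)$, no diagram that holds has $\sum_i\tilde\xi_i>C_4\log N$. When the run stops, $\xi_i = \tilde\xi_i$ for all $i$. The left side of \eqref{eq:goal} then equals $\phi(S)e^{-\sum_i\xi_i} \geq e^{-s}N^{-C_2-C_4}$. This proves \eqref{eq:goal} with $C_* := C_2+C_4+1$. \qed

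\section{Properties of holes}
\label{sec:holes}
\begin{proof}[\bf Proof of Lemma \ref{size}]
Add the constraints of $D \setminus K$ to $K$ in breadth-first order. An addition leaves the excess unchanged if exactly one position carries an old variable and the others carry distinct new ones. Otherwise it increases the excess. This justifies the description in (C1). If (C1) fails, take the first constraint that increases the excess, together with the search paths to at most two of its old variables. These are at most $2L$ constraints, so move 1 is possible.

Move 3 also increases $\ex(K)$, since it merges a stub with a variable of $V(K)$. No step decreases $\ex(K)$, which starts at $\ex(W) \geq -s$. Every component of $K$ meets $W$.

Suppose that so far $|K| \leq c_0\log N$. A connected set in $X_\Lambda$ is connected in $X$, and cutting does not increase its excess. So by (R2) every component of $K$ has excess at most $0$. Hence moves 1 and 3 have been made at most $s$ times in total. Suppose that move 2 has been made $h$ times. Each time a new variable of degree more than $\Delta$ entered $V(K)$, so (R1) gives
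\[
h\Delta \leq kA(|K|+s\log N) \leq kA(c_0+s)\log N\,.
\]
Choose $\Delta$ so large that this forces $Lh \leq (c_0/4)\log N$. Then
\[
|K| \leq s+tL+2sL+Lh \leq (c_0/2)\log N\,.
\]
A step adds at most $2L$ constraints, so by induction this bound always holds. Applying (R1) $L$ times to the at most $s$ components gives $|D| \leq C_1\log N$, with $C_1$ independent of $t$. This proves (a).

A cut is made at a variable at distance $L$ from $V(K)$, so it affects no shorter path from $V(K)$. Enlarging $K$ and restoring positions only decrease distances from $V(K)$. This proves (b).

A new stub is at distance at least $L$ from the previous set $V(K)$, which contains $V(W)$ and the older stubs. Cutting does not decrease distances. Suppose that a position with stub $z$ is restored, and consider a new path from another stub to a stub or to $V(W)$. It passes through the restored position. One of its two parts is then an old path from $z$ to a stub or to $V(W)$, and has length at least $L$. This proves (c).
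\end{proof}

By (M1), in a tree instance any value of a single variable extends to a solution: attach a path of length $R$ to that variable. We need the following extension.

\begin{lemma}
\label{pins}
In a tree instance, any values of variables at pairwise distances greater than $2R$ extend to a solution.
\end{lemma}
\begin{proof}
Root the tree and let $z$ be a deepest prescribed variable. If its depth is at most $R$, it is the only one. Otherwise let $y$ be its ancestor at distance $R$. The subtree at $y$ contains no other prescribed variable, since that would be within distance $2R$ of $z$. By (M1), every value of $y$ extends to this subtree with the given value of $z$. Delete the subtree, keeping $y$, and use induction.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{repair}]
Give each stub the value under $\sigma$ of the variable it replaced. We first extend these values to a solution of $K$ in $X_\Lambda$, one component at a time. By Lemma \ref{size}, each component is a tree or unicyclic, and the stubs are at distance at least $L = 10R$ from each other and from $V(W)$. For a tree, apply Lemma \ref{pins}.

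If the component contains a short cycle, the constraints of this cycle lie in $W$. They contain no stub, and they have a common solution because $X$ has no obstruction. Fix one, and apply Lemma \ref{pins} to the trees that hang from their variables.

If the cycle is not short, we claim that some variable $v$ on it is at distance more than $2R$ from every stub. Take any variable $v_0$ on the cycle, and suppose that a stub $z$ is within distance $2R$ of it. Some variable on the cycle is at distance at least $5R$ from $v_0$, and hence at least $3R$ from $z$. Walking along the cycle, we find $v$ at distance exactly $2R+1$ from $z$. All other stubs are at distance at least $8R-1$ from $v$, which proves the claim. Now split $v$ into two variables so as to open the cycle, give both the same value, and apply Lemma \ref{pins}.

Since $\sigma$ frees every branch, the solution of $K$ extends to the branches without changing the leaves. Only inner variables have been changed. By (C3) the stubs still agree with the variables they replaced, so the constraints of $D$ are satisfied in $X$. The constraints outside $D$ contain no inner variable, so they remain satisfied.
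\end{proof}

\section{Proof of Lemma \ref{branch}}
\label{sec:branch}
There are finitely many shapes, so we fix $T$. If $b=0$ there is nothing to prove. Let $\mu$ be the law of the solver's output conditioned on the event in the definition of $\phi(S,E)$. Then $\phi(S,E \cap F) = \mu(F)\phi(S,E)$ for every $F$.

\medskip\noindent\textbf{Step 1: a tree that imitates $T$.}
We construct a tree instance $G$ with some disjoint \emph{marked} $b$-tuples of variables, such that every solution of $G$ gives some marked tuple values in $\mathcal P_T$.

Let $G_0$ be the rooted tree of depth $q$ in which each variable at depth less than $q$ has one child constraint for every relation and every position it can occupy. Let $\tau$ be a solution of $G_0$, and let $Q_j$ be the set of values it takes at depth at most $j$. These sets increase with $j$, so $Q_j = Q_{j+1}$ for some $j<q$. This set $Q := Q_j$ is self-supporting.

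Let $T'$ be $T$ without its last layer of constraints, those containing the leaves. Apply (M2) to the first $R$ levels of $T'$, and continue downwards inside $Q$. We obtain values $a_y \in Q$ for the variables $y$ at depth $L-1$, under which every value of the root extends to a solution of $T'$. Attach to $G_0$ a new copy of the last layer of $T$, identifying each $y$ with a variable at which $\tau$ equals $a_y$. Mark the $b$ new leaves.

Doing this for every $\tau$ gives $G$. A solution of $G$ restricts to some $\tau$ on $G_0$. It satisfies the copy attached for $\tau$, so it gives the leaves of that copy values in $\mathcal P_T$.

\medskip\noindent\textbf{Step 2: lists.}
Let $\phi(S,E') \geq e^{-2\sqrt N}$, and let $\nu$ be the corresponding conditional law of the output. For a large constant $g$ and $N^{-1/(4g)} \leq p \leq 1/2$, put $\lambda := p^g/(4q)$. The \emph{list} of a variable $v$ is $\{a : \nu(\sigma(v)=a) \geq \lambda\}$. A list is \emph{popular} if at least $pN$ variables have it. We claim that
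\begin{equation}
\label{eq:lists}
(\mathcal L_1 \times \dots \times \mathcal L_b) \cap \mathcal P_T \neq \varnothing \qquad \text{for all popular lists } \mathcal L_1,\dots,\mathcal L_b\,.
\end{equation}

We look among the fresh constraints for variable-disjoint copies of $G$ in which the $i$-th member of every marked tuple has list $\mathcal L_i$. Order the constraints of $G$ outwards from the root, and reserve a $1/|G|$ fraction of the fresh constraints for each of them. Begin with $n_0 := \lfloor pN/(2|V(G)|) \rfloor$ distinct images of the root. At most $pN/2$ variables will ever be used.

Suppose that we have $n_j$ disjoint copies of the first $j$ constraints. As long as fewer than half of them have been extended, each fresh constraint in the next group extends one more with probability at least $c(n_j/N)p^{k-1}$. The group has size of order $N$. By Chernoff's inequality we obtain $n_{j+1} \geq c'n_jp^{k-1}$ copies, except with probability $\exp(-c'n_jp^{k-1})$. Thus, for large $g$, there are at least $p^gN$ disjoint copies of $G$, except with probability $|G|\exp(-p^gN) \leq \phi(S,E')/2$.

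So even after the conditioning that defines $\nu$, these copies are present with probability at least $1/2$, and the output satisfies them. If \eqref{eq:lists} fails, then by Step 1 each copy contains a variable whose value is outside its list. The expected number of such variables under $\nu$ is then at least $p^gN/2$. By the definition of the lists it is at most $q\lambda N = p^gN/4$. This contradiction proves \eqref{eq:lists}.

\medskip\noindent\textbf{Step 3: pinning.}
We use the pinning argument of \cite{M,RT}. Let $v_1,v_2,\dots$ be independent uniform variables and let $\sigma \sim \mu$. Let $h_j$ be the conditional entropy of $\sigma(v_{j+1})$ given $\sigma(v_1),\dots,\sigma(v_j)$, averaged over the $v_i$. This sequence is nonincreasing and lies in $[0,\log q]$. Put $n := \lceil \lambda^{-2b}/p \rceil$. There is $j<nb$ with $h_j-h_{j+b} \leq (\log q)/n$.

Let $\nu$ be the random measure obtained by conditioning $\mu$ on $\sigma(v_1),\dots,\sigma(v_j)$, and let $u \in [N]^b$ be uniform and independent of it. The expected relative entropy of the $\nu$-law of $(\sigma(u_1),\dots,\sigma(u_b))$ with respect to the product of its marginals is
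\[
\sum_{i=0}^{b-1}(h_j-h_{j+i}) \leq \frac{b\log q}{n}\,.
\]
By the inequalities of Pinsker and Markov, these two laws are within $\lambda^b/2$ in total variation, except with probability $O(p)$.

Except with probability $p$, the values we conditioned on have $\mu$-probability at least $pq^{-nb}$. This exceeds $e^{-\sqrt N}$ if $p \geq N^{-\gamma_0}$ for a small constant $\gamma_0$, and then Step 2 applies to $\nu$. Except with probability $b2^qp$, all the $u_i$ have popular lists. When none of these exceptions occurs, \eqref{eq:lists} gives $\nu(F_T(u)) \geq \lambda^b-\lambda^b/2$.

Finally, $\mu$ is the average of $\nu$. For all but an $O(p)$ fraction of the tuples $u$, the last bound holds with probability at least $1/2$ over $\nu$, and hence $\mu(F_T(u)) \geq \lambda^b/4$. Thus there is a constant $g'$ such that
\[
\P\big(\mu(F_T(u))<p^{g'}\big) = O(p) \qquad \text{for } N^{-\gamma_0} \leq p \leq 1/2\,.
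\]
Taking $p = e^{-y/g'}$ proves the lemma. \qed

\section{Proof of Theorem \ref{thm:perc}}
Define $\phi(S,E)$ as before, without the requirement of regularity. Here no correction of the output is needed, because of the following lemma. The use of Sudakov minoration goes back to Talagrand \cite{T99}, and the splitting of the coordinates into blocks to \cite{NS}.

\begin{lemma}
\label{perc}
For every $a>0$ there is $C$ such that if $|S| \leq (1-\epsilon)m$, $\phi(S,E) \geq e^{-\sqrt N}$ and $w$ is uniform in $\{-1,1\}^N$, then
\[
\P\big(\phi(S,E \cap H(w))<N^{-C}\phi(S,E)\big) \leq N^{-a}\,.
\]
\end{lemma}

Assume the lemma. By Proposition \ref{prop:del} there is a constant $s$ such that, with probability at least $1-\eta/2$, some $W \subset X$ has $|W| \leq s$ and $\phi(X \setminus W) \geq e^{-s}$. For a fixed index set $W$, the constraints of $W$ are independent of $X \setminus W$. Apply the lemma to them one at a time with $a = s+1$, and take a union bound over the at most $(m+1)^s$ index sets. With probability $1-o(1)$, every $W$ as above satisfies
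\[
\phi\Big(X \setminus W,\ \bigcap_{w \in W}H(w)\Big) \geq e^{-s}N^{-Cs}\,.
\]
So it suffices to call the solver $N^{Cs+1}$ times on random completions of $X \setminus W$, for each $W$ of size at most $s$. This proves the theorem.

\begin{proof}[\bf Proof of Lemma \ref{perc}]
Let $\mu$ be the conditional law of the output, and choose $z$ and $\ell>0$ with $[z-\ell,z+\ell] \subset U$. Put $J := \lceil J_0\log N \rceil$ and $n := \lfloor N/J \rfloor$. The constants $c,C,C'$ below do not depend on $J_0$.

By the central limit theorem, a fixed point violates a fresh constraint with probability bounded below. A union bound then shows that, for a small constant $\gamma>0$, any given Hamming ball of radius $\gamma N$ contains a solution of the fresh constraints with probability at most $e^{-cN}$. So every such ball has $\mu$-measure at most $e^{-cN/2}$.

Partition $[N]$ at random into $J$ blocks of size $n$ or $n+1$. Call two points \emph{separated} if they differ in at least $\gamma n/2$ coordinates of every block. Two points at distance at least $\gamma N$ are separated except with probability $Je^{-\gamma n/8}$. Hence we can fix a partition for which two independent samples from $\mu$ are separated except with probability $e^{-\sqrt N}$.

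Let $\nu \leq e^{O(\log^2N)}\mu$ be a probability measure, let $I$ be a block and let $\varsigma \in \{-1,1\}$. Put
\[
\zeta := -\log\nu\big(\sqrt n \leq \varsigma\,w_I \cdot \sigma_I \leq \ell\sqrt N\big)\,.
\]
We claim that, over the choice of $w_I$,
\begin{equation}
\label{eq:zeta}
\P(\zeta>y) \leq Ce^{-cy} \qquad \text{for } 0 \leq y \leq cJ\,.
\end{equation}
We may assume that $y$ is large. Draw $M := \lfloor e^y/2 \rfloor$ independent samples from $\nu$. They are pairwise separated except with probability $e^{-\sqrt N/2}$. In that case Theorem \ref{sudakov} shows that the maximum of $\varsigma\,w_I \cdot \sigma_I$ over the samples has mean at least $c\sqrt{n\log M}$. By the bounded differences inequality, it is below $\sqrt n$ with probability at most $M^{-c}$. On the other hand, if $\nu(\varsigma\,w_I \cdot \sigma_I \geq \sqrt n) \leq 2e^{-y}$, then all samples fall below $\sqrt n$ with probability at least $1/4$. So this inequality holds with probability at most $Ce^{-cy}$. Also, by the inequalities of Hoeffding and Markov, $\nu(\varsigma\,w_I \cdot \sigma_I>\ell\sqrt N)$ exceeds $e^{-y}$ with probability at most $e^{y-\ell^2J/4}$. Together these bounds give \eqref{eq:zeta}.

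Now reveal $w$ one block at a time, starting with the measure $\mu$. Before revealing a block $I$, let $\Sigma(\sigma)$ be the contribution of the earlier blocks to $w \cdot \sigma/\sqrt N$. Choose $\varsigma$ so that the set $\{\varsigma(z-\Sigma(\sigma)) \geq 0\}$ has current measure at least $1/2$, and condition on this set. Then reveal $w_I$ and condition on the event in the definition of $\zeta$.

Stop if $\zeta>cJ$ at some step. By \eqref{eq:zeta} this has probability at most $CJe^{-c^2J}$. Also by \eqref{eq:zeta}, the variables $\min(\zeta,cJ)$ have bounded conditional exponential moments, so their sum exceeds $C'J$ with probability at most $e^{-J}$. For large $J_0$, these two exceptions have total probability at most $N^{-a}$. Outside them, the points that survive all the conditionings have $\mu$-measure at least $e^{-(C'+1)J} = N^{-O(1)}$.

For a surviving point, each block moves the partial sum towards $z$ by an amount between $(2J)^{-1/2}$ and $\ell$. Since $J(2J)^{-1/2}>|z|$, the partial sum reaches or crosses $z$, and from then on it stays within $\ell$ of $z$. So every surviving point lies in $H(w)$.
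\end{proof}

\section{Proof of Proposition \ref{prop:del}}
\label{sec:del}
We go through $X$ in order, keeping some samples and placing the others in $W_0$. Let $S$ be the list of samples kept among the first $i$, and let $h := -\log\phi(S)$. Put
\[
f(x) := \frac{\phi(S,x)}{\phi(S)}\,,
\]
where $(S,x)$ is the list $S$ followed by $x$. Then $\E f = 1$. We keep the next sample $x$ if $f(x) \geq 1/2$. In particular, $\phi(S)$ stays positive.

Consider the law of the remaining $r := m-|S| \geq m-i$ coordinates with density $g(S,\cdot)/\phi(S)$. This density is at most $e^h$, so the law has relative entropy at most $h$ with respect to the product measure. By symmetry, each of its marginals has density $f$. Relative entropy with respect to a product measure is superadditive. So, with $\psi(y) := y\log y-y+1 \geq 0$,
\begin{equation}
\label{eq:ent}
\E\,\psi(f) = \E\,f\log f \leq \frac{h}{m-i}\,.
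\end{equation}

Let $Z_i := h+|W_0|/2$ after $i$ steps. Its next increment is $-\log f(x)$ if $f(x) \geq 1/2$, and $1/2$ otherwise. Add to this increment the quantity $f(x)-1$, which has mean zero. If $f(x)<1/2$, the result is negative. For $y \geq 1/2$ we have $y-1-\log y \leq 2\psi(y)$, because both sides and their first derivatives vanish at $y=1$, and the second derivatives satisfy $y^{-2} \leq 2y^{-1}$. Hence \eqref{eq:ent} gives
\[
\E Z_{i+1} \leq \Big(1+\frac{2}{m-i}\Big)\E Z_i\,.
\]
With $m' := |X|$ and $Z_0 \leq \log(1/\delta)$, the product telescopes, and
\[
\E Z_{m'} \leq \frac{(m+1)(m+2)}{(m-m'+1)(m-m'+2)}\log\frac1\delta \leq \epsilon^{-2}\log\frac1\delta\,.
\]
This is the required bound. \qed

\end{document}
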